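# Volume conservation sets an asymptotically sharp speed limit on learning mixed equilibria in stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geng et al. showed that continuous-time actor–critic learning without exploration preserves a weighted volume, so no fully mixed equilibrium is asymptotically stable. We determine how strongly this law limits convergence to partially mixed equilibria. Suppose that a policy profile has $m\ge1$ mixed degrees of freedom and $k$ unused actions that tie in value with the used ones. If a set of initial policies of positive measure converges to it at rate $O(t^{-\alpha})$ with $\alpha>0$, then $\alpha\le 1-(m+1)/(k+m)$. We match this bound as $k\to\infty$. Take any two-agent constant-sum stochastic game with a positive discount factor and a nonresonant fully mixed equilibrium. Adding at most $k$ auxiliary learners, which have tuned rewards and are idle in the limit, makes that equilibrium attract an open set. The optimal exponent is $1-(m+1)/k+O(k^{-2})$. At discount factor zero, $m+1$ is replaced by $m+K$, where $K$ is the number of states. For two-state Matching Pennies, the optimal exponent is $1-5/k+O(k^{-2})$ at every positive discount factor.

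**Keywords:** stochastic games; exploration; volume conservation; convergence rates; multi-agent reinforcement learning

## 1 Introduction

Competing agents often have to randomize, and a basic question in multi-agent reinforcement learning is whether they can learn the right probabilities. The question is delicate in stochastic games [2], where each policy affects both the other agents' rewards and the future of the environment.

Geng et al. [1] studied it for actor–critic learning with a fast critic. Without exploration, the dynamics preserve a weighted volume in log-ratio coordinates. With entropy regularization, a mixed equilibrium can be exponentially stable. Their two-state Matching Pennies game displays both behaviors.

The instability result in [1] concerns interior equilibria. If even one action is unused at the limit, its log ratio escapes to infinity, and every neighborhood of the limit has infinite volume. Mixed coordinates can then contract while unused coordinates spread out. We ask how much of the contrast between learning with and without exploration survives in this situation.

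We find that it survives as a speed limit. In every stochastic game, convergence to a mixed profile from a set of positive measure has exponent at most $1-(m+1)/(k+m)$. Here $m$ is the dimension of the profile's support face and $k$ counts its tied unused actions. In particular, even the rate $O(1/t)$ occurs only on a null set.

We then show that the coefficient $m+1$ cannot be improved. We start from any two-agent constant-sum stochastic game with a positive discount factor and a fully mixed equilibrium satisfying a nonresonance condition. We add $k$ agents who follow the same learning rule and who leave the game unchanged when idle. For large $k$ and suitable rewards, an open set of trajectories converges with an exponent within $O(k^{-2})$ of the limit. The construction uses future rewards to let all states share the same auxiliary agents. With several states and discount factor zero, the optimal coefficient is strictly larger.

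## 2 Related Work

For normal-form games, volume preservation and the instability of mixed equilibria go back to Eshel and Akin [3]. Ritzberger and Weibull [4] characterized the stable faces. Related instability results hold for higher-order dynamics [5] and for follow-the-regularized-leader [6]. Geng et al. [1] found the invariant volume for stochastic games, within the deterministic framework of [7]. These instability results do not bound convergence rates.

Rates are known for strict equilibria and for faces closed under better replies [8]. Cai et al. [9] showed that several optimistic algorithms that do not forget can be arbitrarily slow on suitably chosen games. Our bound instead applies asymptotically to every fixed game. Zhang et al. [10] steer learners using payments from an outside controller, whereas our added agents are themselves learners subject to the conservation law.

Several of our tools are classical. Lemma A2 is the standard wandering-set argument from Hopf's decomposition [11]. Hirota [12] recently showed that an exceptional set of replicator trajectories is null by comparing shrinkage in some coordinates with polynomial growth in the others. Our volume count is of the same kind, with both effects polynomial. The construction uses a cycle of the type studied by May and Leonard [13] and Gaunersdorfer [14], together with Poincaré's normal form. To our knowledge, the bound on the exponent and its asymptotic attainment are new even for one state.

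## 3 Model

### 3.1 Environment

A stochastic game has finitely many agents, $K$ states, rewards $R^i(s,\mathbf a)$, transition probabilities $T(s,\mathbf a,s')$, and a discount factor $\gamma\in[0,1)$. We allow the finite action sets to depend on the agent and the state. Agent $i$ plays action $a$ in state $s$ with probability $X^i(s,a)$. Policy profiles form a product of simplices of dimension $d$.

A profile induces a state transition matrix $\mathbf T$ and expected reward vectors $\mathbf R^i$. Its values are

$$
\mathbf V^i=(\mathbf I-\gamma\mathbf T)^{-1}\mathbf R^i,\qquad
Q^i(s,a)=R^i(s,a)+\gamma\sum_{s'}T^i(s,a,s')V^i(s'),
$$

where $R^i(s,a)$ and $T^i(s,a,s')$ average over the other agents' actions.

### 3.2 Learning dynamics

We study the actor–critic equation of [1] at exploration rate $\eta=0$:

$$
\dot X^i(s,a)=X^i(s,a)\,[Q^i(s,a)-V^i(s)]. \tag{1}
$$

Choose a reference action for each agent and state. Let $z$ collect the log ratios of the probabilities to those of the reference actions, and let $D$ collect the corresponding differences of action values. For fully mixed profiles, Eq. (1) becomes $\dot z=D(z)$ on $\mathbb R^d$. We denote its flow by $\Phi_t$.

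Theorem 1 and Lemma A1 of [1] state, for a common action set, that

$$
\operatorname{div}(wD)=0,\qquad w=\det(\mathbf I-\gamma\mathbf T),\qquad (1-\gamma)^K\le w\le(1+\gamma)^K. \tag{2}
$$

Thus $\Phi_t$ preserves the measure $w\,dz$. Appendix A.1 extends this to faces and to unequal action sets.

For a profile $X^*$ and $\alpha>0$, let $\mathcal B_\alpha(X^*)$ be the set of fully mixed initial profiles for which

$$
\|X(t)-X^*\|=O(t^{-\alpha})\qquad(t\to\infty).
$$

The implied constant may depend on the trajectory.

### 3.3 Extensions of a game

An *extension* of a game adds auxiliary agents and keeps the states and discount factor. Each auxiliary agent chooses between *idle* and *active* in one home state, and is idle elsewhere. Whenever all of them are idle, the transitions and the original agents' rewards are those of the original game. All agents learn by Eq. (1).

For a profile $X^*$ of the original game, $\bar X^*$ denotes $X^*$ with all auxiliary agents idle. We define

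$$
\alpha_k=\sup\{\alpha:\ \mathcal B_\alpha(\bar X^*)\text{ has positive measure in some extension with at most }k\text{ auxiliary agents}\}.
$$

## 4 Results

### 4.1 A speed limit in the absence of exploration

The *mixing dimension* of $X^*$ is

$$
m=\sum_{i,s}\bigl(|\operatorname{supp}X^{i*}(s,\cdot)|-1\bigr).
$$

An action is *tied* if $X^{i*}(s,a)=0$ and $Q^i(s,a)=V^i(s)$ at $X^*$.

**Theorem 1.** *In any stochastic game, let $X^*$ have mixing dimension $m\ge1$ and $k$ tied actions. If $\alpha>0$ and $\mathcal B_\alpha(X^*)$ has positive Lebesgue measure, then*

$$
\alpha\le 1-\frac{m+1}{k+m}\le 1-\frac{m+1}{d}. \tag{3}
$$

The proof is in Appendix A.2. To see where the exponent comes from, follow converging trajectories between times $t$ and $2t$. Their $m$ mixed coordinates lie in a box of side $t^{-\alpha}$. Their $k$ tied log ratios move at speed $O(t^{-\alpha})$, so they lie in a box of side $t^{1-\alpha}$. An incompressible stream that spends time $t$ in a region needs volume proportional to $t$. Hence $1\le k(1-\alpha)-m\alpha$, which is Eq. (3). A separate argument shows that strictly inferior actions provide no usable volume.

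### 4.2 Approaching the limit with auxiliary learners

Let $\mathcal G$ be a two-agent stochastic game in which $R^1+R^2$ is constant and each agent has at least two actions in each state. Let $X^*$ be a fully mixed equilibrium, so that $m$ is the policy dimension of $\mathcal G$. We call $X^*$ *nonresonant* if no three eigenvalues of $\mathbf J^*=\partial D/\partial z$ at $X^*$, with repetitions allowed, sum to zero. This forces $m$ to be even (Appendix A.3).

**Theorem 2.** *Let $X^*$ be a nonresonant fully mixed equilibrium of such a game $\mathcal G$, and suppose that $\gamma>0$ or $K=1$. Let $k\ge3m+4$, with $k-m/2$ odd. For every*

$$
0<\alpha<1-\frac{m+1}{k-1},
$$

*there is an extension with $k$ auxiliary agents in which $\mathcal B_\alpha(\bar X^*)$ contains a nonempty open set.*

The proof is in Appendices A.3 and A.4. Near $X^*$, the original dynamics rotate in $L=m/2$ planes, with complex coordinates $u_l$ and frequencies $\omega_l$. We add one *damper* for each plane and place the other $n=k-L$ auxiliary agents on a *ring*.

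Let $p_l$ and $r_j$ be the odds that damper $l$ and ring agent $j$ are active. Ring indices are taken modulo $n$, and $p_j=0$ for $j>L$. For small $\beta,\varepsilon>0$, set

$$
\kappa=\frac{k-m-2}{m+1},\qquad \mu=2\kappa+1,\qquad (Ar)_j=r_{j-1}-2r_{j+1}-\beta\sum_{i\ne j}r_i. \tag{4}
$$

We choose the rewards so that, to first order,

$$
\begin{aligned}
\tfrac{d}{dt}\log r_j&\approx(Ar)_j+\mu p_j,\\
\tfrac{d}{dt}\log p_l&\approx(Ar)_l+\tfrac{2\kappa}{\varepsilon}\operatorname{Re}(\mathrm i\omega_lu_l),\\
\dot u_l&\approx \mathrm i\omega_lu_l-\varepsilon p_l.
\end{aligned} \tag{5}
$$

A pulse of activity travels around the ring and roughly halves at each handover. The log odds of the other ring agents sink to depths of order $\tau=-\sum_j\log r_j$. Without dampers, the pulse would decay roughly like $\tau^{-(n-2)}$.

Each damper shrinks its plane like $\tau^{-\kappa}$. It also feeds the pulse, which lowers the pulse's decay exponent by $\mu$. The parameters in Eq. (4) make the two rates equal:

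$$
n-2-\mu L=\kappa. \tag{6}
$$

Since $\dot\tau$ is comparable to the size of the pulse, the distance to equilibrium is roughly $t^{-\kappa/(\kappa+1)}$. This is the exponent in Theorem 2.

### 4.3 The optimal exponent and the role of future rewards

**Theorem 3.** *Let $X^*$ be a nonresonant fully mixed equilibrium of a game $\mathcal G$ as in Section 4.2. If $\gamma>0$ and $k\ge3m+5$, then*

$$
1-\frac{m+1}{k-2}\le\alpha_k\le1-\frac{m+1}{k+m}.
$$

*As $k\to\infty$ with $\mathcal G$ fixed,*

$$
\alpha_k=
\begin{cases}
1-\dfrac{m+1}{k}+O(k^{-2}),&\gamma>0,\\[2mm]
1-\dfrac{m+K}{k}+O(k^{-2}),&\gamma=0.
\end{cases} \tag{7}
$$

The proof is in Appendix A.5. The term $m$ accounts for contracting the mixed coordinates, and the additional $1$ accounts for slowing the flow. At $\gamma=0$ the states evolve independently, so the second cost is paid once per state. Any positive discount factor allows one ring to serve all states.

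## 5 Example: two-state Matching Pennies

In this game [1, 7], agent 1 earns $1$ for matching in state A and for mismatching in state B. Otherwise agent 2 earns $1$. The state changes exactly when agent 1 plays heads.

Uniform play is an equilibrium for every $\gamma$, with $m=4$ and equal values in the two states. The computation in Appendix A.3 shows that $\mathbf J^*$ has the two diagonal blocks

$$
\pm\frac12\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$

Its eigenvalues are $\pm\mathrm i/2$, so the equilibrium is nonresonant.

Exploration changes the dynamics to $\dot z=D(z)-\eta z$. By Proposition 1 of [1], every $\eta>0$ makes uniform play exponentially stable. Without exploration, Theorems 1 and 2 give

$$
1-\frac5{k-1}\le\alpha_k\le1-\frac5{k+4}
$$

for every odd $k\ge17$ and every $\gamma\in(0,1)$. This includes the discount factors at which [1] observes chaos. For $k=101$, the optimal exponent lies between $0.950$ and $0.953$. At $\gamma=0$, we instead have $\alpha_k=1-6/k+O(k^{-2})$.

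## 6 Discussion

The conservation law of [1] restricts convergence on the boundary of the policy space as well as in its interior. For every mixed limit, it rules out the rate $O(1/t)$, and hence exponential convergence, outside a null set. Theorem 2 shows that no general argument can improve the coefficient in this restriction.

The extensions are tuned so that the auxiliary actions tie at equilibrium, as Theorem 1 requires. The open sets that we construct are small, and we make no claim about other initial policies. All results concern the deterministic equation (1). The exact value of $\alpha_k$ at finite $k$, the optimal rate at resonant equilibria, and the optimal rate with a bounded number of agents remain open.

## Appendix A. Proofs

### A.1 Conservation on faces

**Lemma A1.** *Equation (2) holds on the relative interior of every face of the policy space. It also holds for games with unequal action sets.*

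*Proof.* Relabel the actions so that the face contains all reference actions. The derivative $\partial/\partial z^i(s,a)$ is differentiation along the vector field $X^i(s,a)[e_a-X^i(s,\cdot)]$. Each summand of $\operatorname{div}(wD)$ therefore extends continuously to the closed policy space, and it vanishes where $X^i(s,a)=0$. On a face, the remaining summands form the divergence for the restricted dynamics.

A game with unequal action sets is a face of a game with a common action set, obtained by duplicating actions. ∎

**Lemma A2.** *Let $\Omega\subset\mathbb R^d$ consist of the fully mixed profiles other than $X^*$ whose trajectories converge to $X^*$. If $g\ge0$ is Borel and integrable on $\mathbb R^d$, then $\int_{\mathbb R}g(\Phi_tz)\,dt<\infty$ for almost every $z\in\Omega$.*

*Proof.* The flow exists for all real times because $D$ is smooth and bounded. For $\rho>0$, let $\Omega_\rho$ consist of the points of $\Omega$ whose distance from $X^*$ is at least $\rho$ at time $0$ and less than $\rho$ at every positive integer time.

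The sets $\Phi_j(\Omega_\rho)$, $j\in\mathbb Z$, are disjoint. Invariance of $w\,dz$ gives

$$
\int_{\Omega_\rho}\int_{\mathbb R}g(\Phi_tz)\,dt\;w\,dz
=\int_0^1\sum_{j\in\mathbb Z}\int_{\Phi_{j+t}(\Omega_\rho)}gw\,dz\,dt
\le\int gw\,dz<\infty.
$$

The claim thus holds almost everywhere on $\Omega_\rho$. The time integral is constant along trajectories, and the countably many sets $\Phi_{-j}(\Omega_{1/i})$ cover $\Omega$. ∎

### A.2 Proof of Theorem 1

We may assume that $X^*$ is a rest point, since otherwise no trajectory converges to it. Every used action then satisfies $Q^i(s,a)=V^i(s)$. Suppose that $\alpha>0$ and $\alpha>(k-1)/(k+m)$. We show that $\mathcal B_\alpha(X^*)$ is null.

**Case 1: all unused actions are tied.** Choose the reference actions in the support. Write $z=(u,y)\in\mathbb R^m\times\mathbb R^k$ for the used and unused log ratios, and fix

$$
\max\Bigl\{0,\frac{k-1}{k+m}\Bigr\}<\alpha'<\min\{\alpha,1\}.
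$$

The field $D$ is Lipschitz in $X$ and vanishes at $X^*$. Along a trajectory in $\mathcal B_\alpha(X^*)$, both $|u-u^*|$ and $|\dot y|$ are therefore $O(t^{-\alpha})$. For all large $j$, the trajectory spends the whole interval $[2^j,2^{j+1}]$ in

$$
\Lambda_j=\bigl\{|u-u^*|\le2^{-j\alpha'},\ |y|\le2^{(j+1)(1-\alpha')}\bigr\}.
$$

Hence $g=\sum_{j\ge1}2^{-j}\mathbf 1_{\Lambda_j}$ has infinite integral along the trajectory. On the other hand,

$$
\int g\,dz\le C\sum_{j\ge1}2^{\,j[k-1-\alpha'(k+m)]}<\infty.
$$

Lemma A2 shows that $\mathcal B_\alpha(X^*)$ is null.

**Case 2: the general case.** We use two standard results about an equilibrium of a smooth vector field [15, Chapter 5].

* *Center-stable manifold theorem.* If some eigenvalue has positive real part, then all forward trajectories that stay in a small neighborhood lie in one $C^1$ submanifold of positive codimension.
* *Reduction theorem.* If no eigenvalue has positive real part, there are local $C^1$ coordinates $(\chi,\zeta)$, with $\{\zeta=0\}$ tangent to the center subspace, in which
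$$
\dot\chi=f(\chi),\qquad \dot\zeta=[M+F(\chi,\zeta)]\zeta.
$$
Here $f$ is $C^1$, the eigenvalues of $M$ have negative real parts, and $F$ is continuous with $F(0,0)=0$.

Equation (1) extends smoothly to a neighborhood of $X^*$ in the affine hull of the policy space. Its Jacobian at $X^*$ is block triangular. Each unused action contributes the eigenvalue $Q^i(s,a)-V^i(s)$. The remaining block is the linearization on the support face. It has trace zero by Lemma A1, because the restricted field vanishes at $X^*$.

If some eigenvalue has positive real part, the basin of $X^*$ lies in countably many flow preimages of a null set, and we are done.

Otherwise, the support block has all its eigenvalues on the imaginary axis. Let $\mathcal F$ be the face spanned by the used and tied actions. Its affine hull is locally invariant and tangent to the center subspace, so it is locally a $C^1$ graph over $\chi$. On a small neighborhood of $X^*$, let $\Pi(X)$ be the point of this graph with the same $\chi$ as $X$. The map $\Pi$ is a $C^1$ submersion.

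Consider a trajectory in $\mathcal B_\alpha(X^*)$ that stays in this neighborhood. Then $\Pi(X(t))$ also solves Eq. (1). The $\zeta$-coordinates of both solutions decay exponentially, so

$$
\|X(t)-\Pi(X(t))\|=O(e^{-ct})
$$

for some $c>0$.

Each tied probability in $X(t)$ is $e^{-o(t)}$, since its logarithmic derivative tends to zero. The tied probabilities of $\Pi(X(t))$ are therefore eventually positive. Equation (1) preserves signs, so they are positive from the start. Thus $\Pi(X(0))$ lies in the relative interior of $\mathcal F$, and its trajectory converges at rate $O(t^{-\alpha})$.

By Case 1, such points form a null subset of $\mathcal F$. Its preimage under the submersion $\Pi$ is null, and countably many flow preimages of that set cover $\mathcal B_\alpha(X^*)$. This proves the first inequality in Eq. (3). The second follows from $k+m\le d$. ∎

### A.3 Construction of the extension

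We first describe $\mathcal G$ near its equilibrium. Let $V^{i*}$ and $\mathbf T^*$ be the values and transition matrix at $X^*$, and define

$$
U^i_s(a^1,a^2)=R^i(s,a^1,a^2)+\gamma\sum_{s'}T(s,a^1,a^2,s')V^{i*}(s')-V^{i*}(s).
$$

The constant-sum assumption gives $U^2_s=-U^1_s$. Write $x_s,y_s$ for the two policies in state $s$. The equilibrium conditions are $U^1_sy_s^*=0$ and $x_s^{*\top}U^1_s=0$.

Put $u=z-z^*$. The Bellman equations give

$$
\begin{aligned}
\mathbf V^i-\mathbf V^{i*}&=(\mathbf I-\gamma\mathbf T)^{-1}\bigl[(x_s-x_s^*)^\top U^i_s(y_s-y_s^*)\bigr]_s,\\
Q^i(s,a)-V^{i*}(s)&=\mathbb E[U^i_s\mid a^i=a]+\gamma\,T^i(s,a,\cdot)(\mathbf V^i-\mathbf V^{i*}).
\end{aligned} \tag{A1}
$$

The first line is $O(|u|^2)$. Hence $\mathbf J^*$ is block diagonal over states, with blocks

$$
\begin{pmatrix}0&\hat U_sH^2_s\\-\hat U_s^\top H^1_s&0\end{pmatrix}.
$$

Here $\hat U_s$ is obtained from $U_s^1$ by subtracting the reference row, then subtracting the reference column, and deleting both. The matrix $H^i_s$ is the derivative of agent $i$'s nonreference probabilities with respect to its log ratios. It is symmetric and positive definite.

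Each block is skew-adjoint for the inner product given by $\operatorname{diag}(H^1_s,H^2_s)$. Nonresonance excludes the eigenvalue zero. The coordinate space therefore splits into $L=m/2$ rotation planes, and plane $l$ belongs to a single state $s_l$. We identify each plane with $\mathbb C$, so that the linearization is $\dot u_l=\mathrm i\omega_lu_l$ with $\omega_l>0$.

From now on, write $z_j=\log r_j$, $q_l=\log p_l$ and $\xi=(u,r,p)$. Constants $C_0$, and those implied by $O_0$ and $\asymp$, depend only on $\mathcal G$, $X^*$ and $k$. Constants implied by $O$ may also depend on $\beta$ and $\varepsilon$.

**Lemma A3.** *Under the assumptions of Theorem 2, for all $\beta,\varepsilon\in(0,1)$ there is an extension whose dynamics near $\xi=0$ satisfy*

$$
\begin{aligned}
\dot z_j&=(Ar)_j+\mu p_j+O(|\xi|^2),\\
\dot q_l&=(Ar)_l+\tfrac{2\kappa}{\varepsilon}\operatorname{Re}(\mathrm i\omega_lu_l)+O(|\xi|^2),\\
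\dot u_l&=\mathrm i\omega_lu_l+B_l(u)-\varepsilon p_l+O_0(\varepsilon|p||\xi|)+O(|\xi|^3),
\end{aligned} \tag{A2}
$$

*where $B$ is the quadratic part of the vector field of $\mathcal G$.*

*Proof.* Damper $l$ has home state $s_l$. The ring agents have arbitrary fixed home states.

*Transitions.* If a fraction $\theta$ of the $k$ auxiliary agents is active, use

$$
\bar T=(1-\theta)T+\theta\sigma,
$$

where $\sigma$ is a fixed distribution on states. Define row vectors

$$
b_s=\frac\gamma k\,[\sigma-\mathbf T^*(s,\cdot)]\,(\mathbf I-\gamma\mathbf T^*)^{-1}.
$$

We choose $\sigma$ so that $b_s(s')\ne0$ whenever $s'\ne s$. For $K=1$ there is no condition. For $K\ge2$, no column of $(\mathbf I-\gamma\mathbf T^*)^{-1}$ is constant, because $\mathbf I-\gamma\mathbf T^*$ maps constant vectors to constant vectors. Since $\gamma>0$, each $b_s(s')$ is a nonconstant affine function of $\sigma$, and a generic $\sigma$ works.

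*Rewards of the auxiliary agents.* Fix an auxiliary agent with home state $s$. Its equation in (A2) prescribes a linear form in $\xi$ that does not involve its own odds.

Up to $O(|\xi|^2)$, this form equals $\sum_{s'}\lambda_{s'}$, where $\lambda_{s'}$ is linear in the deviations of the other agents' probabilities in state $s'$ from $\bar X^*$. Replacing probabilities by action indicators gives a function $f_{s'}$ of their actions with expectation $\lambda_{s'}$.

In each state $s'\ne s$, pay the agent $f_{s'}/b_s(s')$. In state $s$, pay it $f_s$ if active and $0$ if idle. Its expected reward is then $\lambda_{s'}/b_s(s')=O(|\xi|)$ away from home and $O(|\xi|^2)$ at home.

Becoming active changes the next-state distribution by $k^{-1}[\sigma-\mathbf T^*(s,\cdot)]+O(|\xi|)$. The agent's action-value difference is consequently

$$
\lambda_s+\sum_{s'\ne s}b_s(s')\frac{\lambda_{s'}}{b_s(s')}+O(|\xi|^2),
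$$

as required.

*Rewards of the original agents.* For $i=1,2$, set

$$
\bar R^i=R^i+\gamma(T-\bar T)\mathbf V^{i*}+\varepsilon\sum_{l\text{ active}}c^i_l(a^i).
$$

Here $c_l^i$ is a function on agent $i$'s actions in state $s_l$. Choose its differences from the reference action so that $c_l^1,c_l^2$ together give the vector with $u_l=-1$ and all other coordinates zero. Choose its additive constant so that its mean under $X^{i*}(s_l,\cdot)$ is zero.

Action values are linear in rewards, so we can treat the last term separately. Without that term, Eq. (A1) holds with $\bar T$ in place of $T$. This replacement changes the original field by $O(|u|^2|\xi|)$.

The last term has expectation $O_0(\varepsilon|p||u|)$ in every state, so it changes state values by the same order. Its immediate contribution to $\dot u_l$ is $-\varepsilon p_l/(1+p_l)$. This gives the third equation of (A2). ∎

### A.4 Proof of Theorem 2

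The assumptions give $\kappa\ge2$, $n$ odd, and $n>L$. Since $\kappa/(\kappa+1)=1-(m+1)/(k-1)$, we can fix $\delta\in(0,1/6]$ such that

$$
\frac{\kappa-\delta}{\kappa+1+\delta}\ge\alpha. \tag{A3}
$$

We will choose $\beta<1/(3n)$ and $\varepsilon$ small in terms of $\delta$ and $C_0$. A threshold $\tau_*$ is chosen large last.

**The open set.** Let $(Pr)_j=r_{j+1}$. At $\beta=0$ we have $A=P^{-1}-2P$, and

$$
-A^{-1}=\sum_{i\ge0}2^{-i-1}P^{-2i-1}.
$$

All entries of this matrix are positive because $n$ is odd. For small $\beta$, the entries of $-A^{-1}$ therefore lie in $[1/C_0,C_0]$.

With $z=(z_1,\dots,z_n)$, define

$$
\tau=-\sum_jz_j,\qquad Y=A^{-1}z,\qquad S=\sum_jr_j,\qquad
G_l=\frac{r_l}{p_l}\exp\Bigl(\frac{2\kappa}{\varepsilon}\operatorname{Re}u_l\Bigr).
$$

Whenever $S<1$, all $z_j$ are negative, so $Y_j\asymp\tau$ for every $j$. Let $\Gamma=\sum_{i<j}r_ir_j$, and let $\Theta$ be the part of this sum over pairs that are not adjacent on the ring.

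Consider the open set of initial conditions

$$
\tau>\tau_*,\quad \tfrac12<S\tau^\kappa<2,\quad |u|<\tau^{-\kappa},\quad |G_l-Y_l|<1\ \ (l\le L),\quad \Theta<e^{-\beta\tau/2}. \tag{A4}
$$

To see that it is nonempty, take a large $\tau_0$ and set $z_1=-\kappa\log\tau_0$. Give the other $z_j$ equal values so that $\tau=\tau_0$, and set $u=0$ and $p_l=r_l/Y_l$. Then $S\tau^\kappa\to1$ as $\tau_0\to\infty$, and $\Theta\le n^2e^{-\tau_0/n}$.

Start from any point of (A4), and consider the maximal time interval on which

$$
\tau\ge\tau_*,\quad \tau^{-\kappa-\delta}\le S\le\tau^{-\kappa+\delta},\quad |u|\le\tau^{-\kappa+\delta},\quad \tfrac12Y_l\le G_l\le2Y_l. \tag{A5}
$$

We show that all these inequalities stay strict, so the interval is $[0,\infty)$.

Put $h_l=r_l/G_l$. Under (A5),

$$
p_l=h_l(1+O(|u|)),\qquad p_l,h_l\le C_0r_l/\tau,\qquad |\xi|\le C_0\tau^{-\kappa+\delta}.
$$

It follows that $|\xi|^2\le C_0\tau^{-\kappa+3\delta}S\le C_0\tau^{-3/2}S$. Summing the ring equations gives

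$$
\dot\tau=[1+\beta(n-1)]S+O(S/\tau),\qquad\text{so}\qquad \tfrac12S\le\dot\tau\le\tfrac32S. \tag{A6}
$$

In particular, $\tau$ increases.

Call a term *negligible* if it is $O(\tau^{-3/2}\dot\tau)$. The time integral of such a term is $O(\tau_*^{-1/2})$. The quantity $|\xi|^2$ is negligible. By the lower bound on $S$, so is $e^{-\beta\tau/2}$ times any fixed power of $\tau$.

**Step 1: the dampers follow the ring.** Equation (A2) and the identity $\mu-2\kappa=1$ give

$$
\tfrac d{dt}\log G_l=p_l+O(|\xi|^2). \tag{A7}
$$

Hence $\dot G_l=r_l+O(\tau^{-1/2}\dot\tau)$. Applying $A^{-1}$ to the ring equations gives $\dot Y_j=r_j+O(\dot\tau/\tau)$. Integrating the difference, we obtain

$$
G_l=Y_l+O(\tau^{1/2}).
$$

The last condition of (A5) is therefore strict. Moreover, $p_l$, $h_l$ and $\dot Y_l/Y_l$ differ by negligible terms.

**Step 2: nonadjacent agents are rarely active together.** Put $S_j=S-r_{j-1}-r_j-r_{j+1}\ge0$. Then $\dot\Theta=\sum_jr_jS_j\dot z_j$. The terms $r_{j-1}-2r_{j+1}$ contribute

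$$
\sum_jr_jr_{j+1}(S_{j+1}-2S_j)\le\sum_jr_jr_{j+1}(S_{j+1}-S_j)=\sum_jr_jr_{j+1}(r_{j-1}-r_{j+2})=0.
$$

For each nonadjacent pair $\{i,j\}$, the terms involving $\beta$ contribute $-\beta r_ir_j(2S-r_i-r_j)\le-\beta Sr_ir_j$. All remaining terms total $O(S\Theta/\tau)$.

Thus $\dot\Theta\le-\frac\beta2\dot\tau\,\Theta$, which gives $\Theta\le e^{-\beta\tau/2}$. In particular, $\Theta/S$ is negligible.

The ring equations also give

$$
\tfrac d{dt}\log S\le-\frac{\Gamma-\Theta}{S}+\mu\sum_lp_l+\text{negligible}.
$$

Integrate, using the bounds on $S$ and $p_l\le C_0\dot\tau/\tau$. We find

$$
\int_0^t\frac\Gamma S\,dt'\le C_0\log\tau(t). \tag{A8}
$$

**Step 3: the size of the pulse.** Define

$$
W_j=\prod_{i\ne j,j+1}Y_i,\qquad E=\sum_jW_jr_j\asymp S\tau^{n-2}.
$$

Differentiation gives

$$
\begin{aligned}
\dot E={}&\sum_jr_jr_{j+1}(W_{j+1}-2W_j)-\beta\sum_j\sum_{i\ne j}W_jr_jr_i\\
&+\sum_j\sum_{i\ne j,j+1}W_j\frac{r_jr_i}{Y_i}+\mu\sum_lW_lr_lp_l+E\cdot\text{negligible}.
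\end{aligned}
$$

For the first sum, the identity $z=AY$ yields

$$
\frac{W_{j+1}-2W_j}{W_j}=\frac{Y_j-2Y_{j+2}}{Y_{j+2}}=\frac{z_{j+1}}{Y_{j+2}}+O_0(\beta).
$$

If $z_{j+1}\ge-\beta\tau$, this ratio is $O_0(\beta)$. Otherwise the ratio is bounded and $r_{j+1}<e^{-\beta\tau}$, so the corresponding summand divided by $E$ is negligible.

After division by $E$, the first two sums are therefore $O_0(\beta\Gamma/S)$ up to negligible terms. The third is $O_0(\Gamma/(\tau S))$. For the fourth, the bound $p_l\le C_0r_l/\tau$ gives

$$
\frac{W_lr_lp_l}{E}=p_l-\frac{p_l}{E}\sum_{j\ne l}W_jr_j=p_l+O_0\Bigl(\frac\Gamma{\tau S}\Bigr).
$$

Take $\tau_*\ge1/\beta$ and apply Step 1. Then

$$
\frac d{dt}\log\frac{E}{\prod_{l\le L}Y_l^\mu}=O_0(\beta\Gamma/S)+\text{negligible}.
$$

By Eq. (6), the quotient on the left is $\asymp S\tau^\kappa$. Equations (A4) and (A8) now imply

$$
|\log(S\tau^\kappa)|\le C_0+C_0\beta\log\tau\le\tfrac\delta2\log\tau
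$$

for small $\beta$ and large $\tau_*$. Both bounds on $S$ in (A5) are therefore strict.

**Step 4: the original agents converge.** Let $\mathcal E$ denote any term of size $O_0(\varepsilon|\xi|\dot\tau/\tau)$. This includes terms $O_0(\varepsilon|p||\xi|)$ and $O_0(\varepsilon h_l|\xi|)$. For large $\tau_*$, it also includes $|\xi|$ times any negligible term, and in particular $O(|\xi|^3)$.

Each monomial of $B_l$ is a multiple of a product of two of the coordinates $u_j,\bar u_j$. Let $\lambda,\lambda'$ be their eigenvalues. Divide the monomial by $\mathrm i\omega_l-\lambda-\lambda'$, which is nonzero by nonresonance, and let $\psi_l(u)$ be the sum of the results. The substitution $\hat u_l=u_l+\psi_l(u)$ removes the quadratic terms:

$$
\dot{\hat u}_l=\mathrm i\omega_l\hat u_l-\varepsilon p_l+\mathcal E.
$$

Expanding the exponential in the definition of $G_l$ gives

$$
\varepsilon p_l=\varepsilon h_l+\kappa h_l(u_l+\bar u_l)+O(|\xi|^3).
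$$

Equations (A2) and (A7) give $\dot h_l=O_0(h_l|\xi|)$ for large $\tau_*$. Hence

$$
\tfrac d{dt}(\varepsilon h_l)=\mathcal E,\qquad \tfrac d{dt}(h_l\bar u_l)=-\mathrm i\omega_lh_l\bar u_l+\mathcal E.
$$

Now set

$$
v_l=\hat u_l+\frac{\mathrm i\varepsilon}{\omega_l}h_l+\frac{\mathrm i\kappa}{2\omega_l}h_l\bar u_l.
$$

The preceding equations and Step 1 yield

$$
\dot v_l=\mathrm i\omega_lv_l-\kappa h_lu_l+\mathcal E=\Bigl(\mathrm i\omega_l-\kappa\frac{\dot Y_l}{Y_l}\Bigr)v_l+\mathcal E.
$$

Consequently,

$$
\Bigl|\frac d{dt}\bigl(e^{-\mathrm i\omega_lt}Y_l^\kappa v_l\bigr)\Bigr|\le C_0\varepsilon\,\tau^{\delta-1}\dot\tau.
$$

Initially $|Y_l^\kappa v_l|\le C_0$ by (A4). Throughout the interval, $|u_l-v_l|\le C_0|\xi|/\tau\le C_0\tau^{-\kappa}$. Integration gives

$$
|u|\le C_0\tau^{-\kappa}\Bigl(1+\frac\varepsilon\delta\tau^\delta\Bigr)\le\tfrac12\tau^{-\kappa+\delta}
$$

for small $\varepsilon$ and large $\tau_*$. The remaining inequality in (A5) is thus strict.

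**Conclusion.** The bounds (A5) hold for all $t\ge0$. By Eq. (A6), $\dot\tau\ge\frac12\tau^{-\kappa-\delta}$, so $\tau^{\kappa+1+\delta}\ge t/2$. Together with Eq. (A3), this gives

$$
\|X(t)-\bar X^*\|\le C_0|\xi|\le C_0\tau^{-\kappa+\delta}=O(t^{-\alpha})
$$

for every initial condition in the open set (A4). ∎

### A.5 Proof of Theorem 3

Suppose that $\gamma>0$. In an extension with at most $k$ auxiliary agents, $\bar X^*$ has mixing dimension $m$ and at most $k$ tied actions. Theorem 1 gives the upper bound. For the lower bound, apply Theorem 2 with whichever of $k$ and $k-1$ has the required parity. The first line of Eq. (7) follows.

Suppose now that $\gamma=0$. The dynamics of any extension are a product of $K$ one-state dynamics. Let state $s$ have mixing dimension $m_s\ge2$ and be the home of $k_s$ auxiliary agents. If $\mathcal B_\alpha(\bar X^*)$ has positive measure, so does each of its factors. Theorem 1 then gives

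$$
(1-\alpha)(k_s+m_s)\ge m_s+1\qquad\text{for every }s.
$$

Summing over states yields $\alpha\le1-(m+K)/(k+m)$.

Conversely, each one-state equilibrium is nonresonant, since its eigenvalues are among those of $\mathbf J^*$. For large $k$, choose integers

$$
k_s=\frac{m_s+1}{m+K}\,k+O(1)
$$

with the required parities and with $\sum_sk_s\le k$. Apply Theorem 2 in each state separately, keeping the original transitions. The product of the resulting open sets converges with any prescribed exponent below

$$
\min_s\Bigl(1-\frac{m_s+1}{k_s-1}\Bigr)=1-\frac{m+K}{k}+O(k^{-2}).
$$

This proves the second line of Eq. (7). ∎

## References

1. Y. Geng, X. Chen, W. Barfuss, L. Liu, X. Wang, S. Tang, and F. Fu. Exploration stabilizes learning dynamics and promotes cooperation in stochastic games. arXiv:2601.07142, 2026.
2. L. S. Shapley. Stochastic games. *Proc Natl Acad Sci USA*, 39:1095–1100, 1953.
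3. I. Eshel and E. Akin. Coevolutionary instability of mixed Nash solutions. *J Math Biol*, 18:123–133, 1983.
4. K. Ritzberger and J. W. Weibull. Evolutionary selection in normal-form games. *Econometrica*, 63:1371–1399, 1995.
5. R. Laraki and P. Mertikopoulos. Higher order game dynamics. *J Econ Theory*, 148:2666–2695, 2013.
6. L. Flokas, E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos, and G. Piliouras. No-regret learning and mixed Nash equilibria: They do not mix. arXiv:2010.09514, 2020.
7. W. Barfuss, J. F. Donges, and J. Kurths. Deterministic limit of temporal difference reinforcement learning for stochastic games. *Phys Rev E*, 99:043305, 2019.
8. V. Boone and P. Mertikopoulos. The equivalence of dynamic and strategic stability under regularized learning in games. arXiv:2311.02407, 2023.
9. Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. In *Advances in Neural Information Processing Systems*, 2024.
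10. B. H. Zhang et al. Steering no-regret learners to a desired equilibrium. In *ACM Conference on Economics and Computation*, 2024.
11. J. Aaronson. *An Introduction to Infinite Ergodic Theory*. American Mathematical Society, 1997.
12. D. Hirota. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944, 2026.
13. R. M. May and W. J. Leonard. Nonlinear aspects of competition between three species. *SIAM J Appl Math*, 29:243–253, 1975.
14. A. Gaunersdorfer. Time averages for heteroclinic attractors. *SIAM J Appl Math*, 52:1476–1489, 1992.
15. L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev, and L. O. Chua. *Methods of Qualitative Theory in Nonlinear Dynamics, Part I*. World Scientific, 1998.
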